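# Convergence rates for the orbits and ergodic means of semialgebraic nonexpansive semigroups in Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonexpansive semigroups with a fixed point in $\mathbb R^d$, in discrete or continuous time. We show that their speed of convergence is governed by a test on curves with a single frequency. If the generator is semialgebraic and the trajectories converge, the worst error on a ball about a fixed point either decays at least exponentially or has exact order $t^{-\kappa}$ with $\kappa$ rational. If the generator is semialgebraic with algebraic coefficients, the means in Baillon's ergodic theorem converge at a polynomial rate, whether or not the trajectories converge. In discrete time this rests on Baker's theorem on logarithms. With arbitrary real coefficients, the means of a piecewise linear map of $\mathbb R^3$ can converge arbitrarily slowly. We apply the rate to a viscosity algorithm for equilibrium systems on bounded sets that may have no common solution.

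*2020 Mathematics Subject Classification.* 47H20, 47H25, 47H09, 14P10, 11J86.

*Key words and phrases.* Nonexpansive semigroup, nonlinear ergodic theorem, rate of convergence, Łojasiewicz inequality, equilibrium problem.

## 1. Preliminaries

Let $H=\mathbb R^d$ with its Euclidean inner product. We treat two kinds of nonexpansive semigroups $\{T(t):t\in\mathbb T\}$ on a closed convex set $C$, distinguished by a parameter $h$.

- **Discrete time, $h=1$.** Here $\mathbb T=\{0,1,\dots\}$, $C=H$ and $T(t)=T^t$ for a nonexpansive map $T$. Put $\Gamma=\{(x,Tx-x):x\in H\}$ and $Dx(t)=x(t+1)-x(t)$. The symbol $\int_0^\tau$ means the sum over $0\le t<\tau$. A self-map of a smaller closed convex set is first composed with the metric projection.
- **Continuous time, $h=0$.** Here $\mathbb T=[0,\infty)$ and $T(t)$ is the flow of $-\dot x\in\mathcal Ax$, where $\mathcal A$ is maximal monotone and $C=\overline{\operatorname{dom}\mathcal A}$. Put $\Gamma=\{(x,v):-v\in\mathcal Ax\}$ and $Dx=\dot x$. Every strongly continuous nonexpansive semigroup on a closed convex set has this form [10].

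We assume throughout that the fixed point set $F=\{x:(x,0)\in\Gamma\}$ is nonempty. The semigroup is *semialgebraic* if $\Gamma$ is a finite Boolean combination of sets defined by polynomial inequalities. It has *algebraic coefficients* if the coefficients of these polynomials can be taken to be real algebraic numbers.

Baillon [1] and Baillon and Brezis [2] proved that the ergodic means

$$\sigma_tx=\frac1t\int_0^tT(s)x\,ds$$

converge to a fixed point $\sigma_\infty x$. In infinite dimension the convergence is in general only weak; see [4]. Later, Shimizu and Takahashi [19] used the uniform asymptotic invariance of these means to obtain a strongly convergent iteration. Rates for this asymptotic invariance are known [14], but they do not bound $\|\sigma_tx-\sigma_\infty x\|$.

Sahebi and Ebrahimi [18] combined the means with a system of equilibrium problems. For a constant resolvent parameter their algorithm is

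$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nA\big)\,\sigma_{t_n}P_CWx_n,\tag{1.1}$$

where $W$ is the average of the forward–backward maps of the system. They proved convergence when the system and the semigroup have a common solution. Without one, the limit $\sigma_\infty$ enters the problem, and one wants to know how fast it is approached. This situation occurs in [18, Example 5.3], where the first problem has only the solution $1$ and the third has only the solution $0$.

Rates for semialgebraic data usually come from the Łojasiewicz inequality. Bolte, Daniilidis and Lewis [7] obtained them for subgradient flows. For iterations, the results of Borwein, Li and Tam [9] give the following.

**Theorem 1.1** ([9]). *Let $T=(1-\alpha)I+\alpha S$, where $0<\alpha<1$ and $S:H\to H$ is nonexpansive and semialgebraic with a fixed point. Then each sequence $T^nx$ converges with error $O(n^{-\kappa})$ for some $\kappa>0$.*

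Recently, Freund and Pischke [15] derived rates for continuous Fejér monotone systems from moduli of regularity. Such arguments combine an error bound with an estimate that forces a residual to become small. A general nonexpansive semigroup has no such estimate. It can rotate at full speed while dissipating nothing, and the error bound can predict the wrong rate (Example 5.1).

The problem of this paper is to find rates with no averaging or gradient structure. We prove the following.

1. For every semigroup as above, the decay of the distance to $F$ is bounded on both sides by a test on harmonic curves, with constants depending only on $d$ (Theorem 3.1).
2. For a semialgebraic semigroup with convergent trajectories, the worst error on a ball about a fixed point is exponentially small or has exact order $t^{-\kappa}$ with $\kappa\in\mathbb Q$ (Theorem 3.2).
3. For a semialgebraic semigroup whose frequencies satisfy a Diophantine condition, the ergodic means converge at a polynomial rate. The condition always holds for algebraic coefficients (Theorem 3.3). The exponent in this result is not claimed to be optimal.
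4. No weaker condition on the frequencies gives a polynomial rate uniformly on bounded sets (Example 5.2). Without the condition, the means of a single orbit can converge arbitrarily slowly (Example 5.3).

Theorem 3.1 is a nonlinear, finite-dimensional counterpart of the resolvent criteria for linear semigroups, such as that of Borichev and Tomilov [8]. Testing a nonlinear system on single harmonics is the classical heuristic of harmonic balance. Baker's theorem has been combined with real algebraic geometry in the study of linear recurrences, for example by Ouaknine and Worrell [17].

## 2. Notation and Lemmas

We place the origin at a point of $F$. If the coefficients are algebraic, we choose a point with algebraic coordinates. Fix $R>0$ and put

$$C_R=\{x\in C:\|x\|\le R\},\qquad e(t)=\sup_{x\in C_R}\operatorname{dist}(T(t)x,F).$$

The set $C_R$ is invariant, and the distance to $F$ is nonincreasing along trajectories.

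Call a trajectory *regular* if $h=1$ or if it starts in $\operatorname{dom}\mathcal A$. We use these standard facts [10]. The regular trajectories are exactly the Lipschitz ones. They are also exactly the Lipschitz curves with $(x,Dx)\in\Gamma$ almost everywhere, and their speed is nonincreasing. For $h=0$, each $x\in C$ is the limit as $r\downarrow0$ of the regular initial points $(I+r\mathcal A)^{-1}x$. These are no farther than $x$ from any point of $F$. It therefore suffices to prove upper bounds for regular trajectories.

Define a quadratic form on $H\times H$ by $q(x,v)=-2\langle x,v\rangle-h\|v\|^2$. For every Lipschitz curve $y$ and all $\xi,\zeta\in\Gamma$,

$$D\|y\|^2=-q(y,Dy),\qquad q(\xi-\zeta)\ge0.\tag{2.1}$$

For $\omega\in\mathbb R$ put $\lambda(\omega)=i\omega$ if $h=0$, and $\lambda(\omega)=e^{i\omega}-1$ if $h=1$. For $c\in H$ and $u\in\mathbb C^d$, the *harmonic ellipse*

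$$E(c,u,\omega)=\big\{\big(c+\operatorname{Re}(\theta u),\ \operatorname{Re}(\theta\lambda(\omega)u)\big):\theta\in\mathbb C,\ |\theta|=1\big\}$$

is the set of pairs $(y,Dy)$ along the curves $y(t)=c+\operatorname{Re}(\theta e^{i\omega t}u)$. We allow $u=0$. Since $\lambda(\mathbb R)$ is a line or a circle, the harmonic ellipses form a semialgebraic family.

**Lemma 2.1** ([5, Chapters 2 and 5]).

(a) *A set defined from semialgebraic sets by a first-order formula is semialgebraic. Algebraic coefficients are preserved, and sentences with such coefficients are decidable.*

(b) *A positive semialgebraic function on $(0,a_0)$ is asymptotic at $0$ to $ba^\gamma$ for some $b>0$ and $\gamma\in\mathbb Q$.*

(c) *Let $\phi,\psi\ge0$ be continuous semialgebraic functions on a compact set, with $\psi=0$ wherever $\phi=0$. Then $\psi\le K\phi^\beta$ for some $K,\beta>0$.*

**Lemma 2.2.** *Let $\alpha_1,\dots,\alpha_m$ be nonzero algebraic numbers. There is $\nu>0$ such that, for every $k\in\mathbb Z^m$, each of*

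$$\sum_jk_j\alpha_j\qquad\text{and}\qquad\prod_j\alpha_j^{k_j}-1$$

*is zero or has modulus at least $(1+\|k\|)^{-\nu}$.*

The first assertion is Liouville's inequality. The second follows from the Baker–Feldman theorem [3, Theorem 3.1].

The structure in the next lemma goes back to Dafermos and Slemrod [12]; see also Holding and Lestas [16] for saddle flows.

**Lemma 2.3.** *There is a nonexpansive retraction $Q$ of $C$ onto a closed convex set $\Omega\supset F$ that commutes with the semigroup. There is also a linear operator $M$ on $L=\operatorname{span}\Omega$ with the following properties.*

(a) *The operators $U(t)=e^{tM}$ (for $h=0$) or $U(t)=(I+M)^t$ (for $h=1$) are orthogonal, and $T(t)=U(t)$ on $\Omega$. Moreover $\|T(t)x-U(t)Qx\|\to0$ for all $x\in C$.*

(b) *The closure $G$ of $\{U(t)\}$ is a compact semialgebraic group, and*
$$\Omega=\{z\in L:(gz,Mgz)\in\Gamma\text{ for all }g\in G\}.$$

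(c) *If $E(c,u,\omega)\subset\Gamma$, then $u\in L+iL$ and $Mu=\lambda(\omega)u$. Every eigenvalue of $M$ arises in this way with $u\ne0$.*

**Proof.** (a) By the Arzelà–Ascoli theorem, the locally uniform limits of sequences $T(t_j)$ with $t_j\to\infty$ form a nonempty compact semigroup. It contains an idempotent $Q=\lim T(t_j)$. Its fixed point set $\Omega$ is closed, convex and invariant.

Since $T(t_j)\to I$ on $\Omega$, every $T(t)$ preserves distances on $\Omega$. It fixes $0$, so it extends to an orthogonal operator $U(t)$ on $L$. Finally, $\|T(t)x-T(t)Qx\|$ is nonincreasing and tends to $\|Qx-Q^2x\|=0$ along $t_j$. In particular, every recurrent trajectory lies in $\Omega$.

(b) After diagonalization, $G$ is a closed subgroup of a torus. Hence it is defined by finitely many monomial equations. Trajectories in $\Omega$ are regular and $\Gamma$ is closed, which gives one inclusion. Conversely, if $z$ satisfies the stated condition, then $U(t)z$ is a recurrent trajectory.

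(c) The curves of an ellipse contained in $\Gamma$ are recurrent trajectories. So the ellipse lies in the graph of $M$. Subtracting its points at $\theta$ and $-\theta$ gives the first assertion.

Conversely, average a relative interior point of $\Omega$ over $G$. This gives a relative interior point $c$ with $Mc=0$. For a sufficiently small eigenvector $u$ of $M$, the corresponding ellipse lies in $\Gamma$ by (b). ∎

Write the eigenvalues of $M$ as $\lambda(\omega_1),\dots,\lambda(\omega_m)$, and call $\boldsymbol\omega=(\omega_1,\dots,\omega_m)$ the *frequencies*. They are *Diophantine* if there are $b,\nu>0$ such that

$$\lambda(k\cdot\boldsymbol\omega)=0\quad\text{or}\quad|\lambda(k\cdot\boldsymbol\omega)|\ge b\|k\|^{-\nu}\qquad(k\in\mathbb Z^m).\tag{2.2}$$

Thus exact resonances are allowed. We need a standard quantitative form of Kronecker's theorem.

**Lemma 2.4.** *Under (2.2), the set $\{U(s):0\le s\le t\}$ is $O(t^{-\beta})$-dense in $G$ for some $\beta>0$.*

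**Proof.** Let $g\in G$ have eigenvalues $e^{i\varphi_j}$, and put $p(\vartheta)=\prod_j\cos^{2N}(\vartheta_j/2)$. The Fourier coefficients $\hat p(k)$ are nonnegative, have sum $1$ and vanish for $\|k\|_\infty>N$. Also $\hat p(0)\ge(2N+1)^{-m}$.

If $\lambda(k\cdot\boldsymbol\omega)=0$, then $e^{ik\cdot\varphi}=1$. Otherwise the mean of $e^{isk\cdot\boldsymbol\omega}$ over $[0,t)$ has modulus at most $2/(t|\lambda(k\cdot\boldsymbol\omega)|)$. Hence

$$\frac1t\int_0^tp(s\boldsymbol\omega-\varphi)\,ds\ge(2N+1)^{-m}-O(N^\nu/t).$$

For $N=\lfloor t^{1/(m+\nu+1)}\rfloor$ and large $t$, the right side is at least $\frac12(2N+1)^{-m}$. On $[-\pi,\pi]^m$ we have $p(\vartheta)\le e^{-N\|\vartheta\|^2/4}$. So some $s\boldsymbol\omega$ is within $O(\sqrt{\log N/N})$ of $\varphi$ modulo $2\pi$. ∎

The next lemma extends the Shimizu–Takahashi lemma from the mean of a trajectory to its Fourier modes. Part (a) uses the identity behind the transportation formula of Burachik, Sagastizábal and Svaiter [11].

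**Lemma 2.5.** *Let $x$ be a regular trajectory, let $0<\tau\in\mathbb T$, and suppose $\operatorname{diam}x([0,\tau])\le\Delta$. Write $\mathbb E=\frac1\tau\int_0^\tau$, $\xi=(x,Dx)$ and $c=\mathbb Ex$.*

(a) *If $0\le p\le2$ and $\mathbb Ep=1$, then $\bar\xi=\mathbb E[p\xi]$ satisfies*
$$q(\bar\xi-\zeta)\ge-8\Delta^2/\tau\quad(\zeta\in\Gamma),\qquad\operatorname{dist}(\bar\xi,\Gamma)\le3\Delta/\sqrt\tau.$$

(b) *Let $e^{i\omega\tau}=1$ and $u=\mathbb E[e^{-i\omega t}(x(t)-c)]$. Every $(y,v)\in E(c,u,\omega)$ has $y\in\operatorname{conv}x([0,\tau])$ and lies within $3\Delta/\sqrt\tau+2\Delta/\tau$ of $\Gamma$. Moreover*
$$q(y-z,v-w)\ge-28\Delta^2/\tau\quad\text{if }(z,w)\in\Gamma\text{ and }\|y-z\|\le\Delta.\tag{2.3}$$

**Proof.** (a) Since $q$ is quadratic,

$$0\le\mathbb E[p\,q(\xi-\zeta)]=q(\bar\xi-\zeta)+\tfrac12\mathbb E_s\mathbb E_t\big[p(s)p(t)\,q(\xi(s)-\xi(t))\big].$$

By (2.1), the last term is at most $2\mathbb E_s\mathbb E_tq(\xi(s)-\xi(t))=4\mathbb Eq(\xi-\mathbb E\xi)$. Put $v_0=(x(\tau)-x(0))/\tau$, so that $\mathbb E\xi=(c,v_0)$. Then

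$$\mathbb Eq(\xi-\mathbb E\xi)=\frac{\|x(0)-c\|^2-\|x(\tau)-c\|^2}{\tau}+h\|v_0\|^2\le\frac{2\Delta^2}{\tau}.$$

This proves the first inequality.

Write $\bar\xi=(y,v')$. If $h=1$, choose $\zeta=(z,w)\in\Gamma$ with $z=y$. If $h=0$, choose it with $z-w=y-v'$, using Minty's theorem. In both cases $q(\bar\xi-\zeta)=-\|\bar\xi-\zeta\|^2$, which gives the second inequality.

(b) If $\lambda(\omega)=0$, then $u=0$ and we take $p=1$. Otherwise take $p(t)=1+\operatorname{Re}(\theta e^{-i\omega t})$, where $\theta$ is the parameter of $(y,v)$. In the latter case integration by parts gives

$$\mathbb E[e^{-i\omega t}Dx]=\lambda(\omega)u+e^{ih\omega}v_0.\tag{2.4}$$

In both cases $\bar\xi=(y,v')$ with $\|v-v'\|\le2\Delta/\tau$. The first two assertions follow.

For (2.3), write

$$q(y-z,v-w)=q(y-z,v'-w)-2\langle y-z+h(v'-w),v-v'\rangle-h\|v-v'\|^2.$$

By (a), $\|y-z+h(v'-w)\|^2=\|y-z\|^2-h\,q(y-z,v'-w)\le9\Delta^2$. So the right side is at least $-(8+12+4)\Delta^2/\tau$. ∎

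The last lemma reconstructs a trajectory from its modes, with coefficients whose total size does not depend on $\tau$. The double averaging is Bogolyubov's device [6].

**Lemma 2.6.** *Let $x$ be a trajectory of diameter at most $\Delta$, let $0<\tau\in\mathbb T$ and let $0<\eta\le1$. Put $\varpi_n=2\pi n/\tau$, where $n\in\mathbb Z$ if $h=0$ and $-\tau/2<n\le\tau/2$ if $h=1$. Define $c$ and $u_n$ as in Lemma 2.5, with $\omega=\varpi_n$. There are $t_0\le\tau/2$ and numbers $\gamma_n$ with $\sum|\gamma_n|\le4(9/\eta)^d$ such that*

$$\Big\|x(t_0+r)-c-\sum_n\gamma_ne^{i\varpi_nr}u_n\Big\|\le\eta\Delta\qquad(r\in\mathbb T,\ r\le\tau/2).$$

*The sum of the series is real.*

**Proof.** Cover the trajectory by at most $(9/\eta)^d$ balls of radius $\eta\Delta/4$. One of them contains $x(s)$ for all $s$ in a set $P\subset\mathbb T\cap[0,\tau/4)$ of measure $|P|\ge\frac\tau4(\eta/9)^d$. Fix $s_0\in P$ and put $t_0=2s_0$. For $s,s'\in P$, nonexpansiveness gives

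$$\|x(s+s'+r)-x(t_0+r)\|\le\|x(s)-x(s_0)\|+\|x(s')-x(s_0)\|\le\eta\Delta.$$

Since $s+s'+r<\tau$, the average of $x(s+s'+r)$ over $P\times P$ equals $c+\sum\gamma_ne^{i\varpi_nr}u_n$, where

$$\gamma_n=\Big(\frac1{|P|}\int_Pe^{i\varpi_ns}ds\Big)^2.$$

Parseval's identity gives $\sum|\gamma_n|=\tau/|P|$. ∎

## 3. Rates of convergence

We first measure how nearly a harmonic curve that reaches distance $a$ from $F$ can solve the evolution equation. Let $\rho(a)\in[0,\infty]$ be the infimum of the numbers $\delta\ge0$ for which some harmonic ellipse $E$ satisfies:

(H1) $y\in C_R$ for all $(y,v)\in E$, and $\max_{(y,v)\in E}\operatorname{dist}(y,F)\ge a$;

(H2) $q(y-z,v-w)\ge-\delta a^2$ whenever $(y,v)\in E$, $(z,w)\in\Gamma$ and $\|y-z\|\le a$.

This definition involves only $\Gamma$ and requires no knowledge of the trajectories.

**Theorem 3.1.** *There are constants $\epsilon_d,K_d>0$, depending only on $d$, with the following properties. Let $\{T(t)\}$ be any semigroup as in Section 1, let $a>0$, and let $t,\tau\in\mathbb T$ be positive.*

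(i) *If $\rho(a)<1/(4t)$, then $e(t)\ge a/2$.*

(ii) *If $\rho(\epsilon_da)>K_d/\tau$, then every $x\in C_R$ with $\operatorname{dist}(x,F)\le2a$ satisfies $\operatorname{dist}(T(\tau)x,F)\le a$.*

**Proof.** **(i)** Take an ellipse satisfying (H1) and (H2) with $\delta<1/(4t)$. Choose the phase of its curve $y$ so that $\operatorname{dist}(y(t),F)\ge a$. Let $x$ be a regular trajectory in $C_R$ with

$$\|x(0)-y(0)\|^2+\delta a^2t<a^2/4.$$

By (2.1) and (H2), $D\|x-y\|^2\le\delta a^2$ as long as $\|x-y\|\le a$. Hence $\|x-y\|<a/2$ on $[0,t]$, and $\operatorname{dist}(x(t),F)\ge a/2$.

**(ii)** Put

$$N=4\cdot288^d,\qquad\epsilon=\frac1{16N},\qquad Z=\frac{1792\pi}{\epsilon^2},\qquad\epsilon_d=\frac\epsilon4.$$

Suppose a regular trajectory in $C_R$ has $\operatorname{dist}(x(0),F)\le2a$ and $\operatorname{dist}(x(\tau),F)>a$. We show that $\tau\rho(\epsilon_da)$ is bounded in terms of $d$.

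The trajectory lies in the ball of radius $2a$ about $P_Fx(0)$. We use Lemmas 2.5 and 2.6 with $\Delta=4a$ and $\eta=1/32$. There are two cases.

*Case 1: some $n$ has $|\varpi_n|\ge Z/\tau$ and $\|u_n\|\ge\epsilon a$.*

Choose $t\in\mathbb T$ with $\pi/2\le|\varpi_n|t\le\pi$. This is possible in discrete time because $|\varpi_n|\le\pi$. The mean of $\|\operatorname{Re}(\theta u)\|^2$ over $|\theta|=1$ is $\|u\|^2/2$. So some curve $y$ of the ellipse $E(c,u_n,\varpi_n)$ satisfies $\|y(t)-y(0)\|\ge\epsilon a$.

Put $z=P_Fy(0)$. Both $z$ and the curve $y$ lie in the ball above. Applying (2.3) to $(z,0)\in\Gamma$ gives $D\|y-z\|^2\le448a^2/\tau$. Since $t\le\pi\tau/Z$, we obtain

$$\|y(t)-z\|\le\|y(0)-z\|+\epsilon a/2.$$

Thus $\epsilon a\le2\operatorname{dist}(y(0),F)+\epsilon a/2$, and the ellipse satisfies (H1) at level $\epsilon_da$. By (2.3),

$$\rho(\epsilon_da)\le\frac{448}{\epsilon_d^2\tau}.$$

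*Case 2: there is no such $n$.*

Let $\tau'$ be the least element of $\mathbb T$ with $\tau'\ge\epsilon\tau/(2Z)$. For $r\in\mathbb T$ with $r<\tau'$ and every $n$,

$$|e^{i\varpi_nr}-1|\,\|u_n\|\le2\epsilon a.$$

For $|\varpi_n|\ge Z/\tau$ this holds because $\|u_n\|<\epsilon a$. For the other $n$ it holds because $|\varpi_n|r\le\epsilon/2$ and $\|u_n\|\le4a$. Lemma 2.6 now gives

$$\|x(t_0+r)-x(t_0)\|\le a/4+2\epsilon aN=3a/8.$$

As $\operatorname{dist}(x(t_0),F)>a$, the mean $c'$ of $x$ over $[t_0,t_0+\tau')$ has $\operatorname{dist}(c',F)\ge5a/8$. Apply Lemma 2.5(b) on this interval with $\omega=0$. The degenerate ellipse $\{(c',0)\}$ shows that

$$\rho(\epsilon_da)\le\frac{448}{\epsilon_d^2\tau'}\le\frac{896Z}{\epsilon\,\epsilon_d^2\,\tau}.$$

So (ii) holds with $K_d=896Z/(\epsilon\epsilon_d^2)$. ∎

The flow of a semialgebraic generator is rarely semialgebraic, but the function $\rho$ always is. This gives exact rates.

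**Theorem 3.2.** *Let $\{T(t)\}$ be a semialgebraic nonexpansive semigroup in $\mathbb R^d$ with $0\in F$, and let $R>0$. Exactly one of the following holds.*

(i) *Some trajectory starting in $C_R$ does not converge.*

(ii) *All these trajectories converge, and there are $K,b>0$ such that*
$$\sup_{x\in C_R}\|T(t)x-\sigma_\infty x\|\le Ke^{-bt}.$$

(iii) *All these trajectories converge, and there are $K>0$ and a rational $\kappa>0$ such that*
$$K^{-1}t^{-\kappa}\le\sup_{x\in C_R}\|T(t)x-\sigma_\infty x\|\le Kt^{-\kappa}\qquad(t\ge1).$$

*If the coefficients are algebraic and $R$ is rational, an algorithm decides which case holds and computes $\kappa$.*

**Proof.** After time $t$, a trajectory stays in the ball of radius $\operatorname{dist}(x(t),F)$ about $P_Fx(t)$. So it converges if and only if its distance to $F$ tends to zero. By Dini's theorem, all trajectories in $C_R$ converge if and only if $e(t)\to0$. In that case the supremum in (ii) and (iii) lies between $e(t)$ and $2e(t)$.

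If $\rho(a)=0$ for some $a$, Theorem 3.1(i) gives $e(t)\ge a/2$ for all $t$, and (i) holds. Otherwise, repeated use of Theorem 3.1(ii) gives $e(t)\to0$. Assume this from now on.

Conditions (H1) and (H2) are first-order. By Lemma 2.1, either $\liminf_{a\to0}\rho(a)>0$, or $\rho(a)\sim ba^\gamma$ with $b>0$ and $\gamma>0$ rational.

In the first case, Theorem 3.1(ii) gives a fixed $\tau$ with $e(t+\tau)\le e(t)/2$ for all large $t$. This is (ii).

In the second case, put $\kappa=1/\gamma$. Theorem 3.1(i), with $a$ a small multiple of $t^{-\kappa}$, gives the lower bound in (iii). By Theorem 3.1(ii), the function $e$ passes from $2^{1-j}$ to $2^{-j}$ in time $O(2^{j\gamma})$. Summing these times gives the upper bound.

The three alternatives for $\rho$ are first-order sentences. So is the assertion that $\rho(a)/a^\gamma$ has a finite positive limit, for each rational $\gamma$. Deciding these sentences in turn proves the last claim. ∎

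The same proof gives the alternatives (i)–(iii) for real analytic monotone vector fields and real analytic nonexpansive maps on $H$. Indeed, for $a\le R$ only the part of $\Gamma$ above $C_{2R}$ enters the definition of $\rho$. This part is globally subanalytic. Such sets are closed under first-order definitions and satisfy Lemma 2.1(b) [13].

We now allow the trajectories to oscillate forever.

**Theorem 3.3.** *Assume that*

- *$\{T(t)\}$ is a semialgebraic nonexpansive semigroup in $\mathbb R^d$ with $0\in F$;*
- *its coefficients are algebraic or, more generally, its frequencies are Diophantine.*

*Then for every $R>0$ there are $K,\kappa>0$ such that, for all $x\in C_R$ and $t\ge1$,*

(i) $\|T(t)x-U(t)Qx\|\le Kt^{-\kappa}$;

(ii) $\|\sigma_tx-\sigma_\infty x\|\le Kt^{-\kappa}$.

**Proof.** Suppose first that the coefficients are algebraic. By Lemmas 2.3(c) and 2.1(a), the spectrum of $M$ is a finite semialgebraic subset of $\mathbb C=\mathbb R^2$ with algebraic coefficients. So the eigenvalues are algebraic. Lemma 2.2 gives (2.2), when applied to the nonzero $\omega_j$ if $h=0$ and to the $e^{i\omega_j}$ if $h=1$.

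From now on we use only (2.2). Constants may depend on $\Gamma$ and $R$, but not on the regular trajectory $x$ in $C_R$.

*Step 1. The speed is bounded.* This is clear for $h=1$. Let $h=0$. Choose finitely many points of $\operatorname{dom}\mathcal A$ whose convex hull contains a ball of $\operatorname{span}C$, with centre $z_0$ and radius $r_0>0$. Monotonicity gives $\langle\dot x,x-z\rangle\le K_1$ at these points $z$, hence on their convex hull. Therefore

$$r_0\|\dot x\|\le K_1-\langle\dot x,x-z_0\rangle.$$

Integrate over $[0,1]$ and recall that the speed is nonincreasing. After shifting time by $1$, we may assume $\|Dx\|\le V$ for a constant $V$.

*Step 2. Each mode is small or is nearly an eigenvector of $M$.* Let $\Pi$ be the orthogonal projection onto $L$, extended to $\mathbb C^d$. Let $X$ be the closure of

$$\{(c,u,u'):\|c\|\le R,\ \|u\|\le2R,\ \|u'\|\le V+2R,\ u'\in\lambda(\mathbb R)u\}.$$

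It is compact and semialgebraic. Its points with $u\ne0$ still satisfy $u'\in\lambda(\mathbb R)u$. On $X$ define

$$\phi=\max_{|\theta|=1}\operatorname{dist}\big((c+\operatorname{Re}\theta u,\operatorname{Re}\theta u'),\Gamma\big),\qquad\psi=\min\big\{\|u\|,\ \|u-\Pi u\|+\|\Pi u'-M\Pi u\|\big\}.$$

By Lemma 2.3(c), $\psi$ vanishes wherever $\phi$ does. So Lemma 2.1(c) bounds $\psi$ by a constant times a positive power of $\phi$. In the same way, $\operatorname{dist}(c,F)$ is bounded in terms of a power of $\operatorname{dist}((c,0),\Gamma)$.

Let $\tau\in\mathbb T$ be large, and let $c,u_n$ be the mean and the modes of $x$ on $[0,\tau)$. By (2.4), the triples $(c,u_n,\lambda(\varpi_n)u_n)$ lie in $X$. Lemma 2.5(b) gives $\phi=O(\tau^{-1/2})$ at these triples and at $(c,0,0)$. Hence, for some $\beta\in(0,1]$, both $\psi$ and $\operatorname{dist}(c,F)$ are $O(\tau^{-\beta})$, uniformly in $n$.

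The norm $\|e^{i\omega r}u-U(r)\Pi u\|$ is at most $2\|u\|$. By variation of constants, it is also at most $\|u-\Pi u\|+r\|\lambda(\omega)\Pi u-M\Pi u\|$. Consequently

$$\|e^{i\varpi_nr}u_n-U(r)\Pi u_n\|=O\big((1+r)\tau^{-\beta}\big),\qquad\|c-U(r)\Pi c\|=O(\tau^{-\beta}).\tag{3.1}$$

*Step 3. The trajectory follows a rotation for a long time.* Apply Lemma 2.6 with $\Delta=2R$ and $\eta=\tau^{-\beta/(d+2)}$. Put $y=\Pi(c+\sum\gamma_nu_n)$, so that $y\in L$ and $\|y\|\le3R$. By (3.1),

$$\|x(t_0+r)-U(r)y\|=O\big(\eta+\eta^{-d}(1+r)\tau^{-\beta}\big)=O(\eta)\qquad(0\le r\le1+1/\eta).\tag{3.2}$$

We claim that

$$\operatorname{dist}\big((U(r)y,MU(r)y),\Gamma\big)=O(\eta^{1/4})\qquad(0\le r\le1/\eta).\tag{3.3}$$

If $h=1$, this follows from (3.2) at $r$ and $r+1$. If $h=0$, average $(x,\dot x)$ over $[t_0+r,t_0+r+\ell]$ with $\ell=\sqrt\eta$. By (3.2), the average is within $O(\ell+\eta/\ell)$ of $(U(r)y,MU(r)y)$. By Lemma 2.5(a) with $\Delta=V\ell$, it is within $3V\sqrt\ell$ of $\Gamma$. This proves (3.3).

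*Step 4. The rotation lies near $\Omega$.* The function

$$\chi(z)=\max_{g\in G}\operatorname{dist}\big((gz,Mgz),\Gamma\big)$$

is continuous and semialgebraic on $L$. Its zero set is $\Omega$, by Lemma 2.3(b). By (3.3) and Lemma 2.4, $\chi(y)=O(\eta^{\beta'})$ for some $\beta'>0$. Lemma 2.1(c) and (3.2) then give

$$\operatorname{dist}(x(t_0),\Omega)=O(\tau^{-\kappa})$$

for some $\kappa\in(0,1)$.

The distance to $\Omega$ is nonincreasing along trajectories, and $t_0\le\tau$. Since

$$\|x(\tau)-U(\tau)Qx(0)\|=\|x(\tau)-Qx(\tau)\|\le2\operatorname{dist}(x(\tau),\Omega),$$

we obtain (i).

The means of $U(s)Qx$ converge with error $O(1/t)$, by diagonalization. Averaging (i) therefore gives (ii). ∎

For polynomial vector fields the oscillation splits off, and no arithmetic is needed.

**Corollary 3.4.** *Let $\mathcal A:H\to H$ be a monotone polynomial vector field with real coefficients and $\mathcal A0=0$. Let $\Pi$ be the orthogonal projection onto $L$. Then*

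$$\sup_{\|x\|\le R}\|T(t)x-e^{tM}\Pi x\|$$

*is exponentially small or has exact order $t^{-\kappa}$ for some rational $\kappa>0$.*

**Proof.** The identity $\mathcal Az=-Mz$ holds on $\Omega$, which has interior in $L$. So it holds on $L$. For fixed $x$, the expression

$$\langle\mathcal Ax+Mz,x-z\rangle=\langle\mathcal Ax,x\rangle-\langle\mathcal Ax+M\Pi x,z\rangle$$

is then nonnegative for all $z\in L$. Thus $\Pi\mathcal A=-M\Pi$.

Since $M$ is skew, it follows that for all $x,x'\in H$ and $z\in L$,

$$\langle\mathcal Ax-Mz-\mathcal Ax',x+z-x'\rangle=\langle\mathcal Ax-\mathcal Ax',x-x'\rangle\ge0.$$

Maximality gives $\mathcal A(x+z)=\mathcal Ax-Mz$. Hence the flow is the product of $e^{tM}$ and a polynomial monotone flow on $L^\perp$. By Lemma 2.3(a), all trajectories of the latter tend to $0$. Apply Theorem 3.2 to it. ∎

## 4. Application

We return to (1.1). Let $C_1\subset H$ be nonempty, closed and convex. Let $F_1,\dots,F_k$ be bifunctions on $C_1\times C_1$ satisfying (A1)–(A4) of [18]. That is, they vanish on the diagonal, are monotone, are upper hemicontinuous in the first variable, and are convex and lower semicontinuous in the second. Their resolvents $T_r^{F_i}:H\to C_1$ are firmly nonexpansive [18, Lemma 2.2].

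Let $\Psi_i:H\to H$ be $\mu_i$-inverse strongly monotone. Fix $0<r<2\min\mu_i$ and put

$$W=\frac1k\sum_{i=1}^kT_r^{F_i}(I-r\Psi_i),\qquad S=\sigma_\infty P_CW.$$

The map $S$ is nonexpansive. If the system has a common solution $p\in F$, then $\operatorname{Fix}S$ is exactly the set of such solutions. Indeed, $Sx=x$ implies $x\in F$ and $\|x-p\|\le\|Wx-p\|$. Each summand of $W$ is an averaged map fixing $p$, so each must fix $x$. The converse inclusion is clear. In general, we regard $\operatorname{Fix}S$ as a set of generalized solutions.

**Corollary 4.1.** *Assume that*

- *the semigroup satisfies the hypotheses of Theorem 3.3, and $C_1$ or $C$ is bounded;*
- *$f$ is an $\ell$-contraction of $H$, and $A$ is linear with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, where $\gamma>0$ and $\gamma\ell<\bar\gamma$;*
- *$0<\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$;*
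- *$t_n^{-\kappa}=o(\alpha_n)$, where $\kappa$ is the exponent of Theorem 3.3 for some $C_R\supset P_C(C_1)$.*

*Then, whether or not a common solution exists, the sequence (1.1) converges to the unique $\bar x\in\operatorname{Fix}S$ satisfying*

$$\langle(A-\gamma f)\bar x,x-\bar x\rangle\ge0\qquad(x\in\operatorname{Fix}S).$$

For example, if $\alpha_n=1/n$, then $t_n=n^j$ is admissible for every sufficiently large integer $j$.

**Proof.** The map $S$ has bounded range, so $\operatorname{Fix}S$ is nonempty, compact and convex. Strong monotonicity of $A-\gamma f$ gives the existence and uniqueness of $\bar x$.

The means in (1.1) are bounded and $\limsup(\beta_n+\alpha_n\gamma\ell)<1$. So $\{x_n\}$ is bounded. By Theorem 3.3,

$$x_{n+1}=\beta_nx_n+(1-\beta_n)Sx_n+\alpha_n(\gamma f(x_n)-ASx_n)+o(\alpha_n).$$

Put $d_n=\|x_n-Sx_n\|$ and $g(x)=\langle(A-\gamma f)x,x-\bar x\rangle$. Expand the square and absorb the term $O(\alpha_nd_n)$ by Young's inequality. For some $b>0$ and all large $n$, we get

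$$\|x_{n+1}-\bar x\|^2\le\|x_n-\bar x\|^2-bd_n^2-2\alpha_ng(x_n)+o(\alpha_n).$$

On $\operatorname{Fix}S$ we have $g(x)\ge(\bar\gamma-\gamma\ell)\|x-\bar x\|^2$. Fix $\varepsilon>0$. By compactness, there is $\delta>0$ such that $\|x_n-\bar x\|\ge\varepsilon$ implies $d_n\ge\delta$ or $g(x_n)\ge\delta$.

In either case $\|x_n-\bar x\|^2$ decreases by at least $\delta\alpha_n$ when $n$ is large. At all other steps it increases by at most $O(\alpha_n)$. Since $\sum\alpha_n=\infty$ and $\alpha_n\to0$, we conclude that $\limsup\|x_n-\bar x\|\le\varepsilon$. ∎

## 5. Examples

The examples below show that every positive rational exponent occurs in Theorem 3.2, and that the arithmetic in Theorem 3.3 is needed.

**Example 5.1.** Let $H=\mathbb C$ and $\mathcal Az=-iz+|z|^pz$, with $p>0$ rational. Then

$$|z(t)|=(|z(0)|^{-p}+pt)^{-1/p},$$

so $\kappa=1/p$. Yet the linear error bound $\operatorname{dist}(z,F)\le|\mathcal Az|$ holds for every $p$. The slow decay is detected by circles traversed with frequency $1$.

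**Example 5.2.** Fix $\boldsymbol\omega\in\mathbb R^m$. On $H=\mathbb C^m\times\mathbb R$ let

$$U(t)(z,w)=\big((e^{i\omega_jt}z_j)_j,\,w\big),\qquad Y=\Big\{(z,w):\operatorname{Re}\sum_jz_j\le w\Big\}.$$

In discrete time take $T=P_YU(1)$. In continuous time take $\mathcal A=N_Y-U'(0)$, where $N_Y$ is the normal cone. Both semigroups are semialgebraic. They agree with $U$ on the cone $\sum|z_j|\le w$, so their frequencies are $0$ and $\pm\omega_j$.

*We claim that estimate (ii) of Theorem 3.3 holds for $R=2m$ only if $\boldsymbol\omega$ satisfies (2.2).*

The constraint pushes a trajectory only in the direction $(-1,\dots,-1,1)$. Hence $w(t)$ increases to a limit $w_\infty$, and

$$|z_j(t)-e^{i\omega_jt}z_j(0)|\le w(t)-w(0).$$

The trajectory lies in $Y$ for $t\ge1$. Therefore

$$(m+1)(w_\infty-w(0))\ge\sup_{t\ge1}\operatorname{Re}\sum_je^{i\omega_jt}z_j(0)-w(0).\tag{5.1}$$

Let $k\in\mathbb Z^m$ satisfy $\lambda(k\cdot\boldsymbol\omega)\ne0$. The character $g\mapsto g^k=\prod g_j^{k_j}$ is nontrivial on the closure of $\{(e^{i\omega_jt})_j:t\in\mathbb T\}$. So this group contains a point $g$ with $|g^k-1|\ge1$.

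Let $t$ be the largest element of $\mathbb T$ not exceeding $1/(2|\lambda(k\cdot\boldsymbol\omega)|)$. For $s\le t$, the point $\zeta=(e^{i\omega_js}g_j)_j$ satisfies $|\zeta^k-1|\ge1/2$. Thus $\max_j|\zeta_j-1|\ge1/(2\|k\|_1)$, and

$$\operatorname{Re}\sum_j\zeta_j\le m-\frac1{8\|k\|_1^2}=:w_0.$$

The trajectory from $x=(g,w_0)$ is therefore a pure rotation up to time $t$, while the supremum in (5.1) equals $m$. If $t\ge1$, comparing last coordinates gives

$$\|\sigma_tx-\sigma_\infty x\|\ge w_\infty-w_0\ge\frac1{8(m+1)\|k\|_1^2}.$$

An upper bound $Kt^{-\kappa}$ thus forces $t=O(\|k\|^{2/\kappa})$. If $t<1$, then $|\lambda(k\cdot\boldsymbol\omega)|>1/2$. In both cases (2.2) follows.

In particular, the case of algebraic coefficients in Theorem 3.3 implies the multiplicative bound of Lemma 2.2 for algebraic numbers of modulus one. Any proof of that case therefore also proves this bound.

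**Example 5.3.** Take $m=1$ and $h=1$ in Example 5.2. Thus $T_\omega(z,w)=P_Y(e^{i\omega}z,w)$ is a piecewise linear map of $\mathbb R^3$ with two pieces.

*For every positive sequence $\varepsilon_n\to0$ there are $\omega$ and $x$ such that*

$$\limsup_{n\to\infty}\frac{\|\sigma_nx-\sigma_\infty x\|}{\varepsilon_n}=\infty.$$

Write $T_\omega^nx=(z_n,w_n)$. The last coordinate shows that $\|\sigma_nx-\sigma_\infty x\|\ge w_\infty-w_n$. In the open set of pairs $(\omega,x)$ with $0<w_0<|z_0|$, let $O_N$ consist of those for which

$$w_{n'}-w_n>N\varepsilon_n\quad\text{for some }n'>n\ge N.$$

Each $O_N$ is open. By Baire's theorem, it suffices to prove that each is dense.

Let $\omega/2\pi$ be rational with odd denominator $p$. Both $w_n$ and $|z_n|^2+w_n^2$ are monotone, and $|z_n|\ge w_n$ for all $n$. So $|z_n|-w_n$ has a nonnegative limit.

Suppose this limit is zero. After a step at which the projection is active, $\operatorname{Re}z_n=w_n$. For large $n$ this forces $|\arg z_n|<\pi/p$. Then $z_n$ is the rightmost vertex of its regular $p$-gon, and the projection is never active again. There is at least one active step, because $|z_0|>w_0$. Hence there is a last one, and immediately after it $|z_n|=w_n=\operatorname{Re}z_n$. Thus $\operatorname{Im}z_n=0$.

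At that time $(z_n,w_n)$ is the image of $x$ under a product of rotations and orthogonal projections onto the plane $\partial Y$. Since $p$ is odd, $1+\cos j\omega\ne0$ for every $j$. So the normal of $\partial Y$ is never orthogonal to its rotated copies, and the product maps $\mathbb R^3$ onto $\partial Y$. The equation $\operatorname{Im}z_n=0$ therefore confines $x$ to one of countably many planes.

For every other $x$ the limit is positive, so $|z_n|-w_n>2N\varepsilon_n$ for some $n\ge N$. This inequality persists when $\omega$ is replaced by a sufficiently close irrational multiple of $2\pi$. Then (5.1), applied from time $n$, gives $w_\infty-w_n>N\varepsilon_n$. Hence $O_N$ is dense.

## References

[1] J.-B. Baillon, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris Sér. A-B, **280** (1975), A1511–A1514.

[2] J.-B. Baillon and H. Brezis, *Une remarque sur le comportement asymptotique des semigroupes non linéaires*, Houston J. Math., **2** (1976), 5–7.

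[3] A. Baker, Transcendental Number Theory, Cambridge University Press, 1975.

[4] H. H. Bauschke and T. T. Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491.

[5] J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[6] N. Bogolyubov, *Sur quelques propriétés arithmétiques des presque-périodes*, Ann. Chaire Phys. Math. Kiev, **4** (1939), 185–205.

[7] J. Bolte, A. Daniilidis and A. Lewis, *The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems*, SIAM J. Optim., **17** (2007), 1205–1223.

[8] A. Borichev and Y. Tomilov, *Optimal polynomial decay of functions and operator semigroups*, Math. Ann., **347** (2010), 455–478.

[9] J. M. Borwein, G. Li and M. K. Tam, *Convergence rate analysis for averaged fixed point iterations in common fixed point problems*, SIAM J. Optim., **27** (2017), 1–33.

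[10] H. Brezis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.

[11] R. S. Burachik, C. A. Sagastizábal and B. F. Svaiter, *ε-Enlargements of maximal monotone operators: theory and applications*, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999, 25–43.

[12] C. M. Dafermos and M. Slemrod, *Asymptotic behavior of nonlinear contraction semigroups*, J. Funct. Anal., **13** (1973), 97–106.

[13] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., **84** (1996), 497–540.

[14] A. Freund and U. Kohlenbach, *R. E. Bruck, proof mining and a rate of asymptotic regularity for ergodic averages in Banach spaces*, arXiv:2204.04100.

[15] A. Freund and N. Pischke, *Effective rates for continuous-time quasi-Fejér monotone dynamical systems*, arXiv:2603.23708.

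[16] T. Holding and I. Lestas, *Stability and instability in saddle point dynamics, Parts I and II*, IEEE Trans. Automat. Control, **66** (2021).

[17] J. Ouaknine and J. Worrell, *On the positivity problem for simple linear recurrence sequences*, in: ICALP 2014, Lecture Notes in Computer Science 8573, Springer, 318–329.

[18] H. R. Sahebi and S. Ebrahimi, *An explicit viscosity iterative algorithm for finding the solutions of a general equilibrium problem systems*, Tamkang J. Math., **46** (2015), 193–216.

[19] T. Shimizu and W. Takahashi, *Strong convergence to common fixed points of families of nonexpansive mappings*, J. Math. Anal. Appl., **211** (1997), 71–83.
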